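\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cs}{\bm{s}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
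\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Number of Distinct Population Eigenvalues\\ that a High-Dimensional Sample Can Reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A covariance matrix whose eigenvalues fill an interval is tested against all covariance matrices with at most $k$ distinct eigenvalues, using $n$ Gaussian samples of dimension $d \sim cn$. The problem is shown to pass from consistently solvable to impossible at
\[
k = \frac{\log n - \frac12 \log\log n}{2\log R} + \cO(1) \ ,
\]
where $\log R$ is the conformal modulus of the ring between the population spectrum and the domain of Marchenko--Pastur inversion. A data-driven lower confidence bound for the number of distinct eigenvalues comes arbitrarily close to the leading constant.
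\end{abstract}

\section{Introduction}
Let $Y_1,\dots,Y_n \in \R^d$ be i.i.d.\ centered Gaussian vectors with covariance matrix $\Sigma$, where $\frac dn \to c > 0$. The number of distinct eigenvalues of $\Sigma$ is called its \textit{order} and is denoted by $\ord(\Sigma)$. Several methods of eigen-inference postulate that the order is small \cite{BCY,RMSE}. If the true eigenvalues are spread over an interval, a model of order $k$ is wrong, but it becomes harder to refute as $k$ grows.

An example of Deitmar \cite[Example 1.7]{Deitmar} indicates that this happens very quickly. There, equally spaced eigenvalues in $[\frac12,1]$ are replaced by $\lceil \log n\rceil$ Gauss--Legendre nodes, and the resulting sample spectral distributions are numerically almost identical. The example was designed to illustrate the difficulty of estimating the population spectrum. It also suggests a different question: \textit{how many distinct eigenvalues are needed to imitate a given spectrum so well that no test can tell the difference?} This is also the largest number of distinct population eigenvalues whose presence can be established from the data.

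This paper determines that number up to a bounded additive term. It equals
\begin{align}\label{Eq_kstar}
k_n^* := \frac{\log n - \frac12\log\log n}{2\log R} \ ,
\end{align}
where $R>1$ is a conformal invariant of the domain on which \cite{Deitmar} inverts the Marchenko--Pastur equation. If $k-k_n^* \to \infty$, some matrix of order at most $k$ produces sample eigenvalues whose joint law approaches the true one in total variation. If $k-k_n^*\to-\infty$, a single test refutes all matrices of order at most $k$, see Theorem~\ref{Thm_Threshold}.

\subsection{Model and notation}
Write $\bm Y = [Y_1,\dots,Y_n] = \Sigma^{1/2}\bm X$, where $\bm X$ has i.i.d.\ real standard normal entries, and let $\bm S_n := \frac1n \bm Y\bm Y^\top$ and $c_n := \frac dn$. The joint law of the eigenvalues of $\bm S_n$ is denoted by $P_\Sigma$, and $\TV(P,P') := \sup_A|P(A)-P'(A)|$. The spectral distributions of two covariance matrices $\Sigma_n,\Sigma_n'$ are denoted by $H_n,H_n'$.

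For a signed measure $\xi$, write $\xi(g) := \int g\,d\xi$ and $\cs_\xi(z) := \int (x-z)^{-1}d\xi(x)$. Area measure is $dA$, the closure of a set $S$ is $\cl(S)$, its complex conjugate is $\ol S$, and $\|g\|_S := \sup_S|g|$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. Polynomials have real coefficients. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$, and $\cE_r$ is the open ellipse with foci $\pm1$ whose semi-axes sum to $r>1$.

Divided differences are written $f[x_1,\dots,x_m]$. For $\lambda\in\R^d$ and $I\subset\{1,\dots,d\}$, put $\lambda_I := \prod_{i\in I}\lambda_i$ and $f[I] := f[(\lambda_i)_{i \in I}]$. If the $\lambda_i$ are distinct, a vector $v\in\R^d$ is identified with the function $\lambda_i\mapsto v_i$, which defines $v[I]$.

\subsection{The inversion domain and its modulus}
Let $H$ be a probability measure on an interval $E=[a,b]$ with $0<a<b$ such that
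\begin{align}\label{Eq_Density}
dH(x) \geq h_0\,dx \ \text{ on } E \ \text{ for some } h_0>0 \ .
\end{align}
Define
\begin{align*}
\Psi(z,z') := c\int \frac{x^2\,dH(x)}{(x-z)(x-z')} \ , \qquad \psi(z) := \Psi(z,\ol z) \ , \qquad \Omega := \{z\in\C \mid \psi(z)>1\} \ .
\end{align*}
By \cite[Remark 1.6]{Deitmar}, the domain $\bD_{H,c}(\infty)$, on which the Marchenko--Pastur equation directly yields $\cs_H$, is
\[
\bD := \{z\in\C \mid \Im z>0,\ \psi(z)<1\} \ .
\]
Thus $\Omega\setminus E$ is the ring that separates the population spectrum from $\bD\cup\ol\bD$.

\begin{lemma}[Conformal coordinate]\label{Lemma_Coordinate}\ \\
The set $\Omega$ contains $E$ and is the interior of an analytic Jordan curve, on which $\nabla\psi\neq0$. Let $R>1$ be the number for which $\Omega\setminus E$ is conformally equivalent to $\{1<|z|<R\}$. Then there is a conformal map $\eta:\Omega\to\cE_R$ which is real on $\Omega\cap\R$, maps $E$ increasingly onto $[-1,1]$ and extends holomorphically to a neighborhood of $\cl(\Omega)$.
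\end{lemma}

This is the number $R$ in (\ref{Eq_kstar}). The imitating matrix will be built by Gaussian quadrature in the coordinate $\eta$.

\begin{example}[Uniform spectrum]\ \\
Let $H=\operatorname{Uniform}([\frac12,1])$ and $c=1$, as in \cite[Example 1.7]{Deitmar}. Jensen's inequality gives $\psi(z)\geq(1-4\log(2)\Re z+2|z|^2)^{-1}$, while $\psi(z)>1$ requires $|z-x|<x$ for some $x\in E$. Hence
\[
\{|z-\log2|<\log2\} \subset \Omega \subset \{|z-1|<1\} \ .
\]
Comparison with ellipses whose foci are $\frac12$ and $1$ yields $4.8<R<10.1$. The coefficient of $\log n$ in $k_n^*$ therefore lies between $0.21$ and $0.32$.
\end{example}

\subsection{Overview of the literature}
\subsubsection{The order of a population spectrum}
Chen, Delyon and Yao \cite{CDY} select the order consistently by cross-validation, and Qin and Li \cite{QinLi} propose a test for it. Chhaibi, Gamboa, Kammoun and Velasco \cite{CGKV} give a Cram\'er--Rao bound in a model with finitely many atoms. In all of these works the order is fixed. No earlier result on the largest order that can be detected is known to the author.

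For i.i.d.\ samples from a mixture, Donoho \cite{Donoho} showed that the number of components admits only one-sided inference, and Lindsay \cite{Lindsay} expressed it as the rank of a moment matrix. Polyanskiy and Wu \cite{PW} showed that the number of components needed to imitate a subgaussian mixture of normal laws is of order $\log n$ in the worst case.

\subsubsection{Likelihood ratios of sample eigenvalues}
Onatski, Moreira and Hallin \cite{OMH} and Johnstone and Onatski \cite{JO} analyze the likelihood ratio of the sample eigenvalues for finite-rank perturbations of the identity. Banerjee and Ma \cite{BM} decompose such ratios into cycle statistics, and Kong and Valiant \cite{KV} use cycles to estimate spectral moments without bias. The present problem needs a comparison of two spectra which are both far from the identity, and whose ordered eigenvalues differ on average by at least a multiple of $\frac1{\log n}$. Theorem~\ref{Thm_Comparison} provides it.

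\subsubsection{Approximation theory}
The factor $R^{-2k}$ is the rate found by Gonchar \cite{Gonchar} for rational approximation of Stieltjes transforms. Conformally transplanted Gauss rules are also classical, see \cite{HT} and the references there. The proof of Theorem~\ref{Thm_Comparison} uses an information inequality of the type introduced by Bhattacharyya \cite{Bhattacharyya} and a pseudoanalytic extension in the sense of Dyn'kin \cite{Dynkin}.

\subsection{Organization of the paper}
Section~\ref{Section_Main} states the three theorems, and Section~\ref{Section_Aux} collects auxiliary lemmas. Sections~\ref{Section_Comparison}, \ref{Section_Threshold} and~\ref{Section_Adaptive} prove the comparison inequality, the threshold and the data-driven bound. Lemma~\ref{Lemma_Coordinate} and the auxiliary lemmas are proved in the appendix.

\section{Main results}\label{Section_Main}

\begin{assumption}[Main assumptions]\label{Assumption}\
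\begin{itemize}
\item[(A1)] The measure $H$ on $E$ satisfies (\ref{Eq_Density}), and all eigenvalues of $\Sigma_n$ lie in $E$.
\item[(A2)] There is an $\eps_0>0$ such that $|c_n-c|+W_1(H_n,H)\leq n^{-\eps_0}$ for large $n$, where $W_1$ is the Wasserstein distance.
\end{itemize}
\end{assumption}

\begin{remark}[Discussion of assumptions]\ \\
Every $c>0$ is allowed, including $c=1$. The measure $H$ needs no smoothness and may have atoms. The condition on $H_n$ holds when the eigenvalues are the quantiles of $H$, and almost surely when they are drawn independently from $H$. Limiting spectra with several components are not covered.
\end{remark}

\subsection{The detection threshold}

\begin{theorem}[Threshold for the order]\label{Thm_Threshold}\ \\
Under Assumption~\ref{Assumption} there is a constant $C=C(H,c)$ such that the following holds for every sequence of positive integers $k=k_n$.
\begin{itemize}
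\item[a)] If $k\geq k_n^*$, there are matrices $\Sigma_n'$ with eigenvalues in $E$ and $\ord(\Sigma_n')\leq k$ such that
\[
\TV(P_{\Sigma_n},P_{\Sigma_n'}) \leq C R^{-2(k-k_n^*)}+o(1) \ .
\]
\item[b)] If $k\leq k_n^*$, there are tests $G_n\in[0,1]$, computed from the sample eigenvalues, such that
\[
\E_{\Sigma_n}[1-G_n] + \sup_{\ord(\Sigma)\leq k}\E_\Sigma[G_n] \leq CR^{-4(k_n^*-k)}+o(1) \ .
\]
The supremum runs over all positive semi-definite matrices of order at most $k$. The tests depend on $\Sigma_n$ only through $H$ and $\eps_0$.
\end{itemize}
\end{theorem}

\begin{remark}[Lower confidence bounds]\label{Remark_Confidence}\ \\
Let $\hat k$ be a function of the sample eigenvalues with $\bP_\Sigma(\hat k\leq\ord(\Sigma))\geq1-\alpha$ for all $\Sigma$. For every fixed $m \geq 1$, part (a) gives
\[
\bP_{\Sigma_n}(\hat k>k_n^*+m)\leq\alpha+CR^{-2m}+o(1) \ .
\]
Conversely, for large $m$ part (b) yields an asymptotically valid bound that reaches $k_n^*-m$ with probability close to one. If the eigenbasis of $\Sigma_n$ is unknown, access to all of $\bm Y$ does not help, since the sample eigenvalues are sufficient once the eigenbasis is Haar distributed.
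\end{remark}

\subsection{Indistinguishability of population spectra}
Marchenko--Pastur inversion reads the population Stieltjes transform on $\bD$, with an error of order $\frac1n$. The next theorem says that no procedure can separate two spectra whose transforms agree there to higher precision. It is the main step towards part (a) above.

\begin{theorem}[Comparison on the inversion domain]\label{Thm_Comparison}\ \\
Under Assumption~\ref{Assumption} there is a constant $C=C(H,c)$ such that every sequence of matrices $\Sigma_n'$ with eigenvalues in $E$ satisfies
\[
\TV(P_{\Sigma_n},P_{\Sigma_n'}) \leq C\,d\,\Big(\int_{\bD}|\cs_{H_n'}-\cs_{H_n}|^2\,dA\Big)^{1/2}+o(1) \ .
\]
\end{theorem}

\subsection{A data-driven lower bound for the order}
The tests of Theorem~\ref{Thm_Threshold} are tuned to $H$. The leading term of $k_n^*$ can be approached without knowing $H$, by means of the map from \cite{Deitmar}
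\[
\hat\varphi_n(\tz) := -\Big(\frac1n\tr\big(\tfrac1n\bm Y^\top\bm Y-\tz\Id_n\big)^{-1}\Big)^{-1} \ .
\]

\begin{definition}[Order estimator]\ \\
For $\tau\in(0,1)$ let $J_\tau := \{\tz\in\C \mid |\Im\tz|\geq\tau,\ |\tz|\leq\tau^{-1}\}$. Define $\hat k_{n,\tau}$ as the number of eigenvalues larger than $n^{\tau-1}$ of the Hermitian integral operator on $L^2(J_\tau,dA)$ with kernel
\[
\hat\cK_n(\tz_1,\tz_2) := 1-\frac{\tz_1-\ol{\tz_2}}{\hat\varphi_n(\tz_1)-\hat\varphi_n(\ol{\tz_2})} \ .
\]
If the kernel is unbounded, set $\hat k_{n,\tau} := 0$.
\end{definition}

\begin{theorem}[Validity and size of $\hat k_{n,\tau}$]\label{Thm_Adaptive}\ \\
Let the entries of $\bm X$ be independent and centered, with variance one and uniformly bounded moments of each order. They need not be Gaussian.
\begin{itemize}
\item[a)] If $\|\Sigma_n\|$ is bounded and $H_n$ converges weakly to a limit other than $\delta_0$, then for every $\tau$ it holds that $\bP(\hat k_{n,\tau}\leq\ord(\Sigma_n))\to1$.
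\item[b)] Under Assumption~\ref{Assumption}, for every $\alpha>0$ and every sufficiently small $\tau$ it holds that $\bP(\hat k_{n,\tau}\geq(1-\alpha)k_n^*)\to1$.
\end{itemize}
\end{theorem}

\section{Auxiliary lemmas}\label{Section_Aux}
From here on, Assumption~\ref{Assumption} is in force and $n$ is large. The symbols $C$ and $\eps'$ denote large and small positive constants, which may change from line to line. Put
\[
K := 2\lceil\log^2n\rceil \ , \quad L := \lceil(\log\log n)^2\rceil \ , \quad \Omega_1 := \{\psi>1+\tfrac1K\} \ , \quad \Omega_2 := \{\psi>1+\tfrac1{2K}\} \ .
\]
Let $\ell$ be the increasing affine map of $E$ onto $[-1,1]$, and write $\tT_j := T_j\circ\ell$ and $E_r := \ell^{-1}(\cE_r)$. Fix $\delta>0$ such that $\psi>2$ within distance $2\delta$ of $E$, and fix $\rho>1$ such that $E_\rho$ lies within distance $\frac\delta2$ of $E$. The $j$-th Chebyshev coefficient of a holomorphic function $g$ on $E_\rho$ is at most $2\rho^{-j}\|g\|_{E_\rho}$ in modulus. Hence every distribution $\mu$ on $E$ with $\mu(1)=0$ satisfies
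\begin{align}\label{Eq_rhoNorm}
|\mu(g)|\leq2\|g\|_{E_\rho}\|\mu\|_\rho \ , \quad\text{where } \|\mu\|_\rho := \sum_{j\geq1}\rho^{-j}|\mu(\tT_j)| \ .
\end{align}

A vector $\lambda\in[0,\infty)^d$, or a matrix with these eigenvalues, is called \textit{$\eps$-close} if
\[
\Big|\frac1d\sum_{i=1}^d\tT_j(\lambda_i)-H(\tT_j)\Big|\leq n^{-\eps} \quad\text{for all } 1\leq j\leq\eps\log n \ .
\]
By (A2), $\Sigma_n$ is $\eps$-close for each $\eps<\eps_0$. With $n^{(m)} := n(n+2)\cdots(n+2m-2)$, define the bilinear forms
\begin{align*}
Q_m(f_1,f_2) &:= \frac{2c^m}m\int f_1[x_1,\dots,x_m]\,f_2[x_1,\dots,x_m]\prod_{l=1}^mx_l^2\,dH(x_l) \ ,\\
Q_m^\lambda(f_1,f_2) &:= \frac{2(m-1)!}{n^{(m)}}\sum_{|I|=m}\lambda_I^2\,f_1[I]\,f_2[I] \ .
\end{align*}
Set $Q^\lambda := \sum_{m\geq1}Q_m^\lambda$ and $V(g_1,g_2) := \sum_{m\geq1}Q_m(g_1',g_2')$. If $g_1$ is a polynomial, only the terms $m\leq\deg g_1$ contribute to $V$. Up to a constant factor, $V$ is the covariance form of \cite[Corollary 2.13]{Deitmar}.

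\begin{lemma}[Close spectra]\label{Lemma_Close}\ \\
Fix $\eps,B>0$ and let $\lambda\in[0,B]^d$ be $\eps$-close.
\begin{itemize}
\item[a)] If $z,z'$ have distance at least $\delta$ from $E$ and at least $\frac1K$ from all $\lambda_i$, then
\[
\Big|\frac1n\sum_{i=1}^d\frac{\lambda_i^2}{(\lambda_i-z)(\lambda_i-z')}-\Psi(z,z')\Big|\leq n^{-\eps'} \ .
\]
\item[b)] Let $\Gamma$ be the boundary, of length at most $C$, of a bounded open set containing $E$ and all $\lambda_i$. Suppose that $\psi\leq1+\frac1K$ on $\Gamma$ and $\dist(\Gamma,\lambda_i)\geq\frac1K$ for all $i$. Then all $f_1,f_2$ holomorphic near the closure of this set satisfy
\[
\sum_{m\leq K}\big|Q_m^\lambda(f_1,f_2)-Q_m(f_1,f_2)\big|\leq n^{-\eps'}\|f_1\|_\Gamma\|f_2\|_\Gamma \ .
\]
\end{itemize}
\end{lemma}

Let $\chi(\zeta)=\chi_0/\zeta+\cO(1)$ with $\chi_0>0$ map the unit disc conformally onto the exterior of $\Omega$. The Faber polynomials $F_j$ are defined by
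\begin{align}\label{Eq_FaberDef}
\log\frac{\zeta(\chi(\zeta)-x)}{\chi_0}=-\sum_{j\geq1}F_j(x)\frac{\zeta^j}j \ .
\end{align}
Since $\partial\Omega$ is analytic, $\chi$ extends univalently beyond the unit circle, and the following facts are standard \cite{Suetin}. The function $F_j(\chi(\zeta))-\zeta^{-j}$ is holomorphic on the closed unit disc, and for some $q<1$
\begin{align}\label{Eq_FaberFacts}
\sup_{|\zeta|\leq1}|F_j(\chi(\zeta))-\zeta^{-j}|+\|F_j\|_E\leq Cq^j \ , \qquad \|F_j\|_\Omega\leq C \ , \qquad \|F_j'\|_\Omega\leq Cj \ .
\end{align}
For $r>1$ near $1$, a function $g$ holomorphic on and inside the curve $\chi(\{|\zeta|=r\})$ has a locally uniformly convergent expansion $g=\alpha_0+\sum_j\alpha_jF_j$ inside the curve, with $|\alpha_j|\leq r^j\sup|g|$. For a polynomial $g$ put $\|g\|_*^2 := \sum_jj\alpha_j^2$.

\begin{lemma}[Faber estimates]\label{Lemma_Faber}\ \\
Let $\xi$ be a signed measure on $E$ with $\xi(1)=0$, and let $\Delta(\xi) := (\int_\bD|\cs_\xi|^2dA)^{1/2}$.
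\begin{itemize}
\item[a)] Every polynomial $g$ satisfies $\frac1\pi\int_\Omega|g'|^2dA\leq\|g\|_*^2\leq C\|g\|_\Omega\|g'\|_\Omega$ and $V(g,g)\leq C\|g\|_*^2$.
\item[b)] It holds that $\Delta(\xi)=\sqrt{\pi/2}\,\sup\{\xi(g)\mid\|g\|_*\leq1\}$. In particular, $|\xi(\tT_j)|\leq C^j\Delta(\xi)$.
\item[c)] If $\xi$ has total variation at most $2d$, there is a polynomial $p$ of degree at most $K$ with $V(p,p)\leq C\Delta(\xi)^2$ and $\|p'\|_\Omega\leq CK\Delta(\xi)$, such that every holomorphic $g$ on $\Omega_1$ satisfies $|V(p,g)-\xi(g)|\leq n^{-1}\|g\|_{\Omega_1}$.
\end{itemize}
\end{lemma}

The tests will use a symmetrized form of the estimators of \cite{KV}. With $(n)_m := \frac{n!}{(n-m)!}$, define $\Theta(g)$ for polynomials $g$ by linearity from $\Theta(1):=d$ and
\[
\Theta(x^m) := \frac1{(n)_m}\sum_{j_1,\dots,j_m\text{ distinct}}\tr\big(Y_{j_1}Y_{j_1}^\top\cdots Y_{j_m}Y_{j_m}^\top\big) \ .
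\]
This is a function of $\bm Y^\top\bm Y$ with mean $\tr g(\Sigma)$. Let $r(z):=1/|\chi^{-1}(z)|$ outside $\Omega$ and $r(z):=1$ on $\Omega$, and let $r_\Sigma$ be the maximum of $r$ over the eigenvalues of $\Sigma$.

\begin{lemma}[Variance bounds]\label{Lemma_Variance}\ \\
Fix $B>0$ and suppose $\|\Sigma\|\leq B$.
\begin{itemize}
\item[a)] For $1\leq j\leq K$ it holds that $\Var_\Sigma\Theta(\tT_j)\leq KC^j$.
\item[b)] If $\Sigma$ is $\eps$-close for a fixed $\eps>0$ and $\deg g\leq K$, then
\[
\Var_\Sigma\Theta(g)\leq V(g,g)+n^{-\eps'}r_\Sigma^{2\deg g}\|g'\|_\Omega^2 \ .
\]
\end{itemize}
\end{lemma}

Points of $E$ will be parametrized by unconstrained angles through $\ell(\lambda_i)=\cos\theta_i$. For a real vector $\theta$ of any length, put
\[
M_N(\theta) := \Big(\frac1j\sum_i\cos(j\theta_i)\Big)_{1\leq j\leq N} \ , \qquad \sigma_N(\theta)^2 := \min_{\beta\in\R^N,\,|\beta|=1}\ \sum_i\Big(\sum_{j=1}^N\beta_j\sin(j\theta_i)\Big)^2 \ .
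\]

\begin{lemma}[Moment corrections]\label{Lemma_Correction}\ \\
Suppose $\sigma_N(\theta)\geq\sigma>0$.
\begin{itemize}
\item[a)] If $|y|\leq\sigma^2/(8N^{3/2})$, there is an $x$ with $M_N(\theta+x)=M_N(\theta)+y$ and $|x|\leq2|y|/\sigma$, such that $x_i=x_l$ whenever $\theta_i=\theta_l$.
\item[b)] If $|x|\leq\sigma/(8N^{3/2})$, there is a smooth path $(x_t)_{t\in[0,1]}$ from $0$ to $x$ such that $M_N(\theta+x_t)$ is affine in $t$ and $|\dot x_t-x|\leq CN^{3/2}|x|^2/\sigma$.
\end{itemize}
\end{lemma}

\begin{lemma}[Gram bounds]\label{Lemma_Gram}\
\begin{itemize}
\item[a)] Fix $C_0$. If $\tilde\eta:E\to[-1,1]$ is an increasing $C^1$ bijection with $\tilde\eta'\leq C_0$, then all $k\leq K$ and $\beta\in\C^{k+1}$ satisfy $\int|\sum_{j=0}^k\beta_jU_j\circ\tilde\eta|^2\,dH_n\geq\frac{h_0}{C_0}|\beta|^2$.
\item[b)] There is a $\gamma>0$ such that $\sigma_K(\theta)^2\geq\gamma d/K$ for the angles of $\Sigma_n$, and $\sigma_L(\theta)^2\geq\gamma d/L$ for the angles of every $\eps$-close vector in $E^d$, where $\eps>0$ is fixed.
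\end{itemize}
\end{lemma}

\section{Comparison of sample eigenvalue laws}\label{Section_Comparison}
This section proves Theorem~\ref{Thm_Comparison}. Let $G\in[0,1]$ be a measurable function of the sample eigenvalues, and let $\phi(\lambda):=\E_{\diag(\lambda)}[G]$, which is real-analytic on $(0,\infty)^d$. The key fact is that, whatever the test $G$, the entries of $\nabla\phi(\lambda)$ are almost exactly the values at $\lambda_1,\dots,\lambda_d$ of a function that is holomorphic and of moderate size on nearly all of $\Omega$. The gradient is then integrated along a path on which such functions see only a small change.

\begin{lemma}[Information inequality]\label{Lemma_Bessel}\ \\
If the entries of $\lambda\in(0,\infty)^d$ are distinct, then $v:=\nabla\phi(\lambda)$ satisfies $Q^\lambda(v,v)\leq1$.
\end{lemma}

\begin{lemma}[Holomorphic approximation]\label{Lemma_Extension}\ \\
Fix $\eps>0$. Let $\lambda\in E^d$ be $\eps$-close with distinct entries, and let $v\in\R^d$ satisfy $Q^\lambda(v,v)\leq1$. Then there is a holomorphic function $f$ on $\Omega_2$ with $\|f\|_{\Omega_1}\leq K^C$ and
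\[
\lambda_I\,\big|v[I]-f[I]\big|\leq e^{-K^2/10} \quad\text{for all } I \text{ with } 1\leq|I|\leq K \ .
\]
\end{lemma}

For $\lambda\in E^d$ and $h\in\R^d$, let $\mu_{\lambda,h}$ be the distribution $g\mapsto\sum_ih_ig'(\lambda_i)$.

\begin{lemma}[An almost linear path]\label{Lemma_Path}\ \\
Let $\Sigma_n'$ have eigenvalues in $E$, and suppose that $\xi:=d(H_n'-H_n)$ satisfies $\Delta(\xi)\leq1$. Then there are a fixed $\eps>0$ and a piecewise smooth path $\lambda:[0,1]\to E^d$ of $\eps$-close vectors, leading from the spectrum of $\Sigma_n$ to that of $\Sigma_n'$, such that
\[
\int_0^1|\dot\lambda(t)|_1\,dt\leq n^2 \quad\text{ and }\quad \int_0^1\|\mu_{\lambda(t),\dot\lambda(t)}-\xi\|_\rho\,dt\leq K^C\rho^{-L} \ .
\]
\end{lemma}

Note that $K^C\rho^{-L}\to0$ for every fixed $C$.

\subsection{Proof of Lemma~\ref{Lemma_Bessel}}
Let $\Lambda:=\diag(\lambda)$, let $X_1,\dots,X_d\in\R^n$ be the rows of $\bm X$, and let colons denote Wick products \cite{Janson}. For a set $I$ of size $m\geq1$ and each of its $(m-1)!$ cyclic permutations $\varsigma$, put
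\[
Z_\varsigma := {:}\prod_{i\in I}\langle X_i,X_{\varsigma(i)}\rangle{:} \quad\text{ and }\quad Z_I := \sum_\varsigma Z_\varsigma \ .
\]
The variable $Z_I$ lies in the second Wiener chaos of each row $i\in I$ and does not depend on the other rows. Thus the $Z_I$ are centered and mutually orthogonal.
\begin{itemize}
\item[i)] \textit{Showing that $\E[GZ_\varsigma]=2\lambda_Iv[I]$}:\\
For small symmetric $A$, the density of $\mathcal N(0,\Id+A)^{\otimes n}$ with respect to $\mathcal N(0,\Id)^{\otimes n}$ is ${:}\exp(\frac12\sum_{i,l}A_{il}\langle X_i,X_l\rangle){:}$, as a comparison of moment generating functions shows. Hence $\E[GZ_\varsigma]$ is a derivative of $\E_{\Sigma(A)}[G]$ at $A=0$, where $\Sigma(A):=\Lambda^{1/2}(\Id+A)\Lambda^{1/2}$.

For $m\geq3$, let $A_{i,\varsigma(i)}=A_{\varsigma(i),i}=t_i$ for $i\in I$, with all other entries zero. The derivative in question is $\prod_{i\in I}\partial_{t_i}$. Modulo terms divisible by some $t_i^2$, the characteristic polynomial of the $I$-block of $\Sigma(A)$ is
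\[
\prod_{i\in I}(z-\lambda_i)-2\lambda_I\prod_{i\in I}t_i \ .
\]
Its roots are simple. Modulo the same terms, the root $\lambda_i$ is therefore displaced by $2\lambda_I\prod_{l\in I}t_l/\prod_{l\in I\setminus\{i\}}(\lambda_i-\lambda_l)$. Since $\E_\Sigma[G]$ depends only on the eigenvalues of $\Sigma$, the derivative equals $2\lambda_Iv[I]$.

For $m=2$, a single symmetric pair of entries $t$ gives the polynomial $\prod_{i\in I}(z-\lambda_i)-\lambda_It^2$, and one applies $\partial_t^2$. For $m=1$, one applies $2\partial_t$ to a diagonal entry. The result is the same in both cases.

\item[ii)] \textit{Bounding $\E[Z_I^2]$}:\\
By Wick's formula, $\E[Z_\varsigma Z_I]$ is a sum over all cyclic $\varsigma'$ and all ways of pairing, for each $i$, the two occurrences of $X_i$ in $Z_\varsigma$ with the two in $Z_{\varsigma'}$. Such a choice transports the inner products of $Z_{\varsigma'}$ to a perfect matching $\mathfrak p$ of the $2m$ occurrences in $Z_\varsigma$. It contributes $n$ to the power of the number of loops that $\mathfrak p$ forms with the inner products of $Z_\varsigma$. Each $\mathfrak p$ arises at most twice, once for each orientation. For any fixed perfect matching $\mathfrak p_0$ of $2m$ points, induction on $m$ gives
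\begin{align}\label{Eq_Loops}
\sum_{\mathfrak p}x^{\#\text{loops}(\mathfrak p\cup\mathfrak p_0)}=x(x+2)\cdots(x+2m-2) \ .
\end{align}
Consequently $\E[Z_I^2]\leq2(m-1)!\,n^{(m)}$.

\item[iii)] \textit{Bessel's inequality}:\\
The previous steps yield $1\geq\Var G\geq\sum_I\E[GZ_I]^2/\E[Z_I^2]\geq Q^\lambda(v,v)$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Extension}}
\begin{itemize}
\item[i)] \textit{Interpolation at random nodes}:\\
Let $\mathcal L_I$ be the Lagrange polynomial interpolating $v$ at $(\lambda_i)_{i\in I}$, with $\mathcal L_\emptyset:=0$ and $v[\emptyset]:=0$, and let $\Pi_I(z):=\prod_{i\in I}(z-\lambda_i)$. For $z\in\C$ and $0<s\leq s_*:=K^3/n$, let the random set $\mathcal I$ contain each index $i$ independently with probability
\[
p_i:=\frac{s\lambda_i^2}{|z-\lambda_i|^2+s\lambda_i^2}=\frac{sw_i}{1+sw_i} \ , \quad\text{where } w_i=w_i(z):=\frac{\lambda_i^2}{|z-\lambda_i|^2} \ .
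\]
Define $f_s(z):=\E[\mathcal L_{\mathcal I}(z)]$. This function is smooth in $z$, and $f_s(\lambda_i)=v_i$ because $p_i=1$ at $z=\lambda_i$. Newton's formula $\mathcal L_I-\mathcal L_{I\setminus\{i\}}=v[I]\,\Pi_{I\setminus\{i\}}$ for $i\in I$ gives
\[
p_i\frac{\partial f_s}{\partial p_i}=\frac{\E[\bm 1_{i\in\mathcal I}\,v[\mathcal I]\,\Pi_{\mathcal I}(z)]}{z-\lambda_i} \ .
\]
One has $\partial_{\ol z}p_i=-p_i(z-\lambda_i)/(|z-\lambda_i|^2+s\lambda_i^2)$ and $s\partial_sp_i=p_i(1-p_i)$. With $D_s(z):=\E\big[|\mathcal I|\cdot|v[\mathcal I]\Pi_{\mathcal I}(z)|\big]$, it follows that
\begin{align}\label{Eq_Derivatives}
|\partial_{\ol z}f_s(z)|\leq\frac{D_s(z)}{sa^2} \quad\text{ and }\quad |s\partial_sf_s(z)|\leq\frac{D_s(z)}{\dist(z,E)} \ .
\end{align}

\item[ii)] \textit{Using the bound on $Q^\lambda(v,v)$}:\\
The series $\sum_mn^{(m)}s^m/m!=(1-2s)^{-n/2}$ shows $s^m/m\leq(1-2s)^{-n/2}(m-1)!/n^{(m)}$. Moreover, $\bP(\mathcal I=I)|\Pi_I(z)|^2=s^{|I|}\lambda_I^2/\prod_i(1+sw_i)$. The Cauchy--Schwarz inequality therefore yields
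\begin{align}\label{Eq_D}
D_s(z)^2\leq\E[|\mathcal I|^3]\,\frac{\sum_{I\neq\emptyset}s^{|I|}\lambda_I^2v[I]^2/|I|}{\prod_i(1+sw_i)}\leq\E[|\mathcal I|^3]\,\frac{(1-2s)^{-n/2}}{\prod_i(1+sw_i)} \ .
\end{align}

\item[iii)] \textit{Exponential decay on $\Omega_2$}:\\
Let $z\in\cl(\Omega_2)$. Put $z^*:=z$ if $\dist(z,E)\geq\delta$, and $z^*:=\Re z+\bm i\delta$ otherwise. Then $w_i(z)\geq w_i(z^*)$, $w_i(z^*)\leq C$ and $\psi(z^*)\geq1+\frac1{2K}$. For $|I|\leq K$, part (a) of Lemma~\ref{Lemma_Close} gives
\[
\sum_{i\notin I}\log(1+sw_i(z))\geq ns\Big(1+\frac1{2K}-n^{-\eps'}\Big)-CKs-Cns^2 \ .
\]
Since $-\frac n2\log(1-2s)\leq ns+Cns^2$, this implies
\begin{align}\label{Eq_Decay}
\frac{(1-2s)^{-n/2}}{\prod_{i\notin I}(1+sw_i(z))}\leq e^{-ns/(4K)} \ .
\end{align}

\item[iv)] \textit{Construction of $f$}:\\
On $\partial\Omega_2$ one has $\dist(z,E)\geq\delta$ and $\E|\mathcal I|\leq Cns$, so that $\E[|\mathcal I|^3]\leq CK^6ns$. There, (\ref{Eq_Derivatives})--(\ref{Eq_Decay}) with $I=\emptyset$ give $|s\partial_sf_s|\leq CK^3\sqrt{ns}$. As $f_s(z)\to0$ for $s\to0$, integration in $s$ yields $\|f_{s_*}\|_{\partial\Omega_2}\leq CK^{9/2}$. Define
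\[
f(x):=\frac1{2\pi\bm i}\oint_{\partial\Omega_2}\frac{f_{s_*}(z)}{z-x}\,dz \ .
\]
The bound $\|f\|_{\Omega_1}\leq K^C$ follows from $\dist(\Omega_1,\partial\Omega_2)\geq\frac1{CK}$. By the Cauchy--Pompeiu formula,
\[
v_i-f(\lambda_i)=-\frac1\pi\int_{\Omega_2}\frac{\partial_{\ol z}f_{s_*}(z)}{z-\lambda_i}\,dA(z) \ .
\]
Taking divided differences replaces $1/(z-\lambda_i)$ by $1/\Pi_I(z)$. Now use $\lambda_I^2/|\Pi_I|^2=\prod_{i\in I}w_i\leq s_*^{-|I|}\prod_{i\in I}(1+s_*w_i)$ and $|\mathcal I|\leq d$. Together with (\ref{Eq_Derivatives})--(\ref{Eq_Decay}), they give
\[
\lambda_I\big|v[I]-f[I]\big|\leq Cd^{3/2}s_*^{-1-K/2}e^{-K^2/8}\leq e^{-K^2/10} \ ,
\]
because $K\log n=o(K^2)$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Path}}
Let $\theta,\theta'\in[0,\pi]^d$ be the angles of $\Sigma_n$ and $\Sigma_n'$. By Lemma~\ref{Lemma_Faber}, $|\xi(\tT_j)|\leq C^j$, so $\Sigma_n'$ is $\eps$-close for some fixed $\eps$. The eigenvalues will be moved one at a time, while small corrections keep the first moments on a straight line. Along any path of angles one has $|\mu_{\lambda,\dot\lambda}(\tT_j)|\leq j|\dot\theta|_1$, and $|\xi(\tT_j)|\leq2d$.
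\begin{itemize}
\item[i)] \textit{Choosing an order}:\\
Let $I_m$ consist of the first $m$ entries of a uniformly random permutation of $\{1,\dots,d\}$. Let $\theta^{(m)}$ agree with $\theta$ on $I_m$ and with $\theta'$ elsewhere. The mean of $M_K(\theta^{(m)})$ is $y_m:=\frac mdM_K(\theta)+(1-\frac md)M_K(\theta')$. Apply Hoeffding's inequality for sampling without replacement \cite{Hoeffding} to the coordinates of $M_K(\theta^{(m)})$ and to the sums $\sum_{i\in I_m}\sin(j\theta_i)\sin(l\theta_i)$ with $j,l\leq K$. By a union bound and Lemma~\ref{Lemma_Gram}, there is a permutation such that all $m$ with $m_0:=K^7\leq m\leq d$ satisfy
\[
|M_K(\theta^{(m)})-y_m|\leq C\sqrt{m\log n} \ , \qquad \sigma_K(\theta|_{I_m})^2\geq\frac{\gamma m}K-CK\sqrt{m\log n}\geq\frac{\gamma m}{2K} \ .
\]

\item[ii)] \textit{Moving all but $m_0$ eigenvalues}:\\
Apply (a) of Lemma~\ref{Lemma_Correction} to the coordinates in $I_m$ only. This gives vectors $\tilde\theta^{(m)}$ which agree with $\theta'$ outside $I_m$ and satisfy
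\[
M_K(\tilde\theta^{(m)})=y_m \ , \qquad |\tilde\theta^{(m)}-\theta^{(m)}|\leq C\sqrt{K\log n}\leq K \ , \qquad \tilde\theta^{(d)}=\theta \ .
\]
Consecutive vectors have distance at most $3K$. As $\sigma_K$ is $K^{3/2}$-Lipschitz, $\sigma_K(\tilde\theta^{(m)})\geq K^3/C$. For $m=d,\dots,m_0+1$, part (b) of Lemma~\ref{Lemma_Correction} thus joins $\tilde\theta^{(m)}$ to $\tilde\theta^{(m-1)}$ by a path of Euclidean length at most $CK$, along which $M_K$ is affine. Traverse each of these paths in time $\frac1d$. Then $\mu_{\lambda,\dot\lambda}(\tT_j)=\xi(\tT_j)$ for all $j\leq K$. The total $\ell^1$ length is at most $CKd^{3/2}$, so this stage contributes at most $n^2\rho^{-K}\leq\rho^{-L}$ to the second integral of the lemma.

\item[iii)] \textit{Moving the last $m_0$ eigenvalues}:\\
The vector $x:=\tilde\theta^{(m_0)}-\theta'$ has at most $m_0$ non-zero entries, so $|x|\leq|x|_1\leq K^C$. By Lemma~\ref{Lemma_Gram}, $\sigma_L(\theta')^2\geq\gamma d/L$. Part (b) of Lemma~\ref{Lemma_Correction} joins $\theta'$ to $\theta'+x$ by a path along which $M_L$ is affine, and whose $\ell^1$ length is at most
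\[
|x|_1+\sqrt d\cdot CL^2|x|^2/\sqrt d\leq K^C \ .
\]
Traverse it backwards in the remaining time $\frac{m_0}d$. Then $\mu_{\lambda,\dot\lambda}(\tT_j)=\xi(\tT_j)$ for $j\leq L$, and this stage contributes at most $\sum_{j>L}\rho^{-j}(jK^C+2m_0)\leq K^C\rho^{-L}$.

\item[iv)] \textit{Closeness}:\\
By the bound just proved, $\sum_i\tT_j(\lambda_i(t))$ never differs from its initial value by more than $|\xi(\tT_j)|+\rho^j\leq C^j$. All $\lambda(t)$ are therefore $\eps$-close for a fixed $\eps>0$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{Thm_Comparison}}
Let $\xi:=d(H_n'-H_n)$ and $\Delta:=\Delta(\xi)$. One may assume $\Delta\leq1$. Take $p$ from (c) of Lemma~\ref{Lemma_Faber} and $\eps$ from Lemma~\ref{Lemma_Path}. All error terms below are uniform in $G$ and $\lambda$.
\begin{itemize}
\item[i)] \textit{Bounding directional derivatives}:\\
Let $\lambda\in E^d$ be $\frac\eps2$-close with distinct entries, and let $v:=\nabla\phi(\lambda)$. Lemmas~\ref{Lemma_Bessel} and~\ref{Lemma_Extension} provide a function $f$. Let $g$ be its primitive with $g(a)=0$, so that $\|g\|_{\Omega_1}\leq K^C$. Part (b) of Lemma~\ref{Lemma_Close} with $\Gamma=\partial\Omega_1$ gives
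\[
Q^\lambda(p',p')=V(p,p)+o(1) \quad\text{ and }\quad Q^\lambda(p',f)=V(p,g)+o(1)=\xi(g)+o(1) \ .
\]
Since $p'[I]=0$ for $|I|>K$, the Cauchy--Schwarz inequality and Lemma~\ref{Lemma_Extension} show
\[
|Q^\lambda(p',v-f)|^2\leq Q^\lambda(p',p')\sum_{m\leq K}2c_n^me^{-K^2/5}=o(1) \ .
\]
Using $Q^\lambda(v,v)\leq1$ once more, one obtains
\[
|\xi(g)|\leq|Q^\lambda(p',v)|+o(1)\leq V(p,p)^{1/2}+o(1)\leq C\Delta+o(1) \ .
\]
For every $h\in\R^d$, the bound $|v_i-g'(\lambda_i)|\leq n^{-3}$ and (\ref{Eq_rhoNorm}) now yield
\begin{align}\label{Eq_Directional}
|\langle\nabla\phi(\lambda),h\rangle|\leq C\Delta+o(1)+K^C\|\mu_{\lambda,h}-\xi\|_\rho+n^{-3}|h|_1 \ .
\end{align}
Both sides are continuous in $\lambda$. Hence (\ref{Eq_Directional}) holds for all $\eps$-close $\lambda\in E^d$, including those with repeated entries.

\item[ii)] \textit{Integration}:\\
Integrating (\ref{Eq_Directional}) along the path of Lemma~\ref{Lemma_Path} gives $|\E_{\Sigma_n'}[G]-\E_{\Sigma_n}[G]|\leq C\Delta+o(1)$. The theorem follows by taking the supremum over $G$. \qed
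\end{itemize}

\section{Proof of Theorem~\ref{Thm_Threshold}}\label{Section_Threshold}
Both parts use the identity $R^{2k_n^*}=n/\sqrt{\log n}$.

\subsection{Proof of part (a)}
It suffices to treat $k_n^*\leq k\leq2k_n^*$ and $\ord(\Sigma_n)>k$.
\begin{itemize}
\item[i)] \textit{Gaussian quadrature in the coordinate $\eta$}:\\
The $k$-point Gauss rule for the image of $H_n$ under $\eta$ is a probability measure on $[-1,1]$. Let $H^\circ$ be its image under $\eta^{-1}$, and put $\xi^\circ:=d(H^\circ-H_n)$. Then $\xi^\circ(T_j\circ\eta)$ vanishes for $j<2k$ and is at most $2d$ in modulus for all $j$. For a polynomial $g$, expand $g\circ\eta^{-1}=\sum_jg_jT_j$ on $\cE_R$. Conformal invariance of the Dirichlet integral and the substitution $\frac12(z+z^{-1})$ give
\[
\int_\Omega|g'|^2\,dA=\frac\pi4\sum_{j\geq1}j(R^{2j}-R^{-2j})g_j^2 \ .
\]
By the Cauchy--Schwarz inequality and (a) of Lemma~\ref{Lemma_Faber}, $|\xi^\circ(g)|\leq CdR^{-2k}k^{-1/2}\|g\|_*$. Part (b) of that lemma yields
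\[
\Delta(\xi^\circ)\leq CR^{-2(k-k_n^*)} \ .
\]

\item[ii)] \textit{Integer multiplicities}:\\
Round the masses of $d\cdot H^\circ$ to non-negative integers with sum $d$, changing each by at most one. Since $|\xi^\circ(\tT_j)|\leq C^j$, the resulting vector in $E^d$ is $\eps$-close for some fixed $\eps$. Let $\theta\in[0,\pi]^d$ be its angles. The vector $M_L(\theta)$ differs from $(\frac dj H^\circ(\tT_j))_{j\leq L}$ by at most $Ck$. By Lemma~\ref{Lemma_Gram} and (a) of Lemma~\ref{Lemma_Correction}, this difference is removed by a displacement $x$ with $|x|_1\leq\sqrt d\,|x|\leq Ck\sqrt L\leq K$, under which equal angles remain equal.

Let $\Sigma_n'$ be the diagonal matrix with angles $\theta+x$. Its order is at most $k$. The measure $\xi^\bullet:=d(H_n'-H^\circ)$ satisfies $\xi^\bullet(\tT_j)=0$ for $j\leq L$ and $|\xi^\bullet(\tT_j)|\leq k+jK$ for all $j$. Hence $\|\xi^\bullet\|_\rho\to0$. As $E_\rho$ is relatively compact in $\Omega$, polynomials satisfy $\|g-g(a)\|_{E_\rho}^2\leq C\int_\Omega|g'|^2dA\leq C\|g\|_*^2$. Thus (\ref{Eq_rhoNorm}) gives $\Delta(\xi^\bullet)\to0$.

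\item[iii)] \textit{Conclusion}:\\
Theorem~\ref{Thm_Comparison} bounds $\TV(P_{\Sigma_n},P_{\Sigma_n'})$ by $C\Delta(\xi^\circ)+C\Delta(\xi^\bullet)+o(1)$. \qed
\end{itemize}

\subsection{Proof of part (b)}
A matrix of order at most $k$ is annihilated by a non-zero element of every $(k+1)$-dimensional space of polynomials. The test checks that no such element exists in a space adapted to $\eta$. Write $\kappa:=R^{-2(k_n^*-k)}$, so that $R^{2k}\sqrt{\log n}=\kappa n$.
\begin{itemize}
\item[i)] \textit{The space of polynomials}:\\
Since $\eta$ is holomorphic near $\cl(\Omega)$, the Bernstein--Walsh theorem \cite{Gaier} provides polynomials $\eta_n$ of degree at most $\sqrt{\log n}$ with $|\eta_n-\eta|\leq e^{-\eps'\sqrt{\log n}}$ on a fixed neighborhood of $\cl(\Omega)$. After a small affine correction, $\eta_n$ maps $E$ increasingly onto $[-1,1]$, and $\eta_n(\Omega)\subset\cE_{R+1/\log n}$. Put $u_j:=U_j\circ\eta_n$ for $0\leq j\leq k$, and $u_\beta:=\sum_j\beta_ju_j$ for unit vectors $\beta\in\R^{k+1}$. The formula $U_j(\frac12(z+z^{-1}))=(z^{j+1}-z^{-j-1})/(z-z^{-1})$ and Lemma~\ref{Lemma_Gram} give
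\begin{align}\label{Eq_uBounds}
\|u_j\|_\Omega\leq CR^j \ , \qquad \|u_j'\|_\Omega\leq CR^j\log n \ , \qquad \tr u_\beta^2(\Sigma_n)\geq3\gamma_0d
\end{align}
for a constant $\gamma_0>0$. Let $F:=F_{K/2}$ be the Faber polynomial of degree $\frac K2$. It will serve as a penalty for eigenvalues outside $\Omega$.

\item[ii)] \textit{The test}:\\
Let $B:=4b(1+\sqrt c)^2$. Choose $\eps<\min(\eps_0,\frac14)$ so small that the bound in (a) of Lemma~\ref{Lemma_Variance} is at most $\sqrt n$ for $j\leq\eps\log n$. Reject the hypothesis $\ord(\Sigma)\leq k$ if all of the following hold:
\begin{align}
&\|\bm S_n\|\leq B/2 \ , \label{Eq_T1}\\
&\big|\tfrac1d\Theta(\tT_j)-H(\tT_j)\big|\leq\tfrac12n^{-\eps} \quad\text{for all } 1\leq j\leq\eps\log n \ , \label{Eq_T2}\\
&\Theta(u_\beta^2-F^2)\geq\gamma_0d \quad\text{for all unit vectors } \beta \ . \label{Eq_T3}
\end{align}
This test depends only on $\bm Y^\top\bm Y$. Averaging it over $\bm Y\mapsto\bm YO$ with Haar distributed $O\in O(n)$ produces a function $G_n$ of the sample eigenvalues with the same error probabilities.

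\item[iii)] \textit{The first two conditions}:\\
Under $\Sigma_n$, condition (\ref{Eq_T1}) holds with probability tending to one, since $\|\frac1n\bm X\bm X^\top\|\to(1+\sqrt c)^2$ in probability. If $\|\Sigma\|>B$, then $\|\bm S_n\|$ dominates $B/n$ times a chi-squared variable with $n$ degrees of freedom, so (\ref{Eq_T1}) fails with probability tending to one, uniformly in $\Sigma$.

If $\|\Sigma\|\leq B$, then by Chebyshev's inequality all $\Theta(\tT_j)$ in (\ref{Eq_T2}) are within $\sqrt n$ of their means, with probability tending to one uniformly. On this event, (\ref{Eq_T2}) holds if $\Sigma=\Sigma_n$ and fails if $\Sigma$ is not $\eps$-close.

\item[iv)] \textit{Power under $\Sigma_n$}:\\
Here $r_{\Sigma_n}=1$. Lemmas~\ref{Lemma_Faber} and~\ref{Lemma_Variance} together with (\ref{Eq_uBounds}) give $\Var\Theta(u_ju_l)\leq CR^{2j+2l}\log n$. The centered matrix $(\Theta(u_ju_l)-\E\Theta(u_ju_l))_{j,l\leq k}$ thus has expected squared Frobenius norm at most $CR^{4k}\log n=C\kappa^2n^2$. Its spectral norm exceeds $\gamma_0d$ with probability at most $C\kappa^2$. By (\ref{Eq_FaberFacts}), $\Theta(F^2)$ has mean $o(1)$ and variance at most $CK$. In view of (\ref{Eq_uBounds}), condition (\ref{Eq_T3}) fails with probability at most $C\kappa^2+o(1)$.

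\item[v)] \textit{Size}:\\
By (iii), it remains to consider $\eps$-close matrices $\Sigma$ with $\|\Sigma\|\leq B$ and $\ord(\Sigma)\leq k$. Choose a deterministic unit vector $\beta$ with $u_\beta(\Sigma)=0$, and write $r:=r_\Sigma$. By (\ref{Eq_FaberFacts}),
\[
\E\,\Theta(u_\beta^2-F^2)=-\tr F^2(\Sigma)\leq1-\tfrac12r^K \ .
\]
The degree $D$ of $u_\beta^2$ is at most $C\log^{3/2}n=o(K)$. Also $\|u_\beta^2\|_\Omega\leq CR^{2k}$ and $\|(u_\beta^2)'\|_\Omega\leq CR^{2k}\log n$. Applying Lemmas~\ref{Lemma_Faber} and~\ref{Lemma_Variance} to $u_\beta^2$ and $F^2$ separately bounds the standard deviation of $\Theta(u_\beta^2-F^2)$ by
\[
C\kappa n+CK+n^{-\eps'}K^C\big(nr^D+r^K\big) \ .
\]
Young's inequality gives $nr^D\leq n^{K/(K-D)}+r^K=n^{1+o(1)}+r^K$. The standard deviation is therefore at most $(C\kappa+o(1))(n+r^K)$. By Chebyshev's inequality, (\ref{Eq_T3}) holds with probability at most $C\kappa^2+o(1)$, uniformly in $\Sigma$. \qed
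\end{itemize}

\section{Proof of Theorem~\ref{Thm_Adaptive}}\label{Section_Adaptive}
Two results of \cite{Deitmar} are used, both valid under the assumptions of part (a). Let $\bD_n$ be defined like $\bD$ with $(H_n,c_n)$ in place of $(H,c)$, and put $\Phi_n(z):=z-c_n\int\frac{xz}{x-z}\,dH_n(x)$.
\begin{itemize}
\item By Lemmas 1.3 and 4.1 there, $\Phi_n$ maps $\bD_n$ conformally onto the upper half-plane. Its inverse is $\varphi_n=-1/\cs_{\underline\nu_n}$, for probability measures $\underline\nu_n$ with uniformly bounded supports.
\item By Theorem 5.1 there, which rests on \cite{KY}, with probability tending to one it holds that $|1/\hat\varphi_n(\tz)-1/\varphi_n(\tz)|\leq n^{\tau/2-1}$ for all $\tz$ with $\Im\tz\geq\frac\tau2$.
\end{itemize}
Both statements extend to the lower half-plane by conjugation.
\begin{itemize}
\item[i)] \textit{Proof of (a)}:\\
Define $\cK_n$ like $\hat\cK_n$ with $\varphi_n$ in place of $\hat\varphi_n$. The difference quotient of $\Phi_n$ gives
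\begin{align}\label{Eq_Kernel}
\cK_n(\tz_1,\tz_2)=c_n\int\frac{x^2\,dH_n(x)}{(x-\varphi_n(\tz_1))\,\ol{(x-\varphi_n(\tz_2))}} \ .
\end{align}
This kernel is positive semi-definite, of rank at most $\ord(\Sigma_n)$. It is bounded by one, so the difference quotients of $\varphi_n$ have modulus at least $\frac12$. On $J_{\tau/2}$ the function $\varphi_n$ is bounded, and hence $|\hat\varphi_n-\varphi_n|\leq Cn^{\tau/2-1}$ on the above event. Cauchy's estimate transfers this bound to difference quotients on $J_\tau$. Thus $\|\hat\cK_n-\cK_n\|\leq Cn^{\tau/2-1}$ in operator norm. By Weyl's inequality, $\hat k_{n,\tau}\leq\ord(\Sigma_n)$, and $\hat k_{n,\tau}$ is at least the number of eigenvalues of $\cK_n$ above $2n^{\tau-1}$.

\item[ii)] \textit{A rational coordinate}:\\
Fix $R'>R$. The compact subset $S:=\cl(\Omega)\cup\R\cup\{\infty\}$ of the Riemann sphere has interior $\Omega$, and its complement has the two components $\bD$ and $\ol\bD$. Extend $\eta$ continuously from $\cl(\Omega)$ to $S$ using real values in $\cl(\cE_R)$. By Mergelyan's theorem for sets with finitely many complementary components \cite{Gaier}, the extension is a uniform limit of rational functions. After symmetrization and a small affine correction, one obtains a real rational function $\eta_*$ with $\eta_*(S)\subset\cE_{R'}$ which maps $E$ increasingly onto $[-1,1]$. Choose a smooth function $\vartheta$ with compact support in $\bD\cup\ol\bD$ which equals one near the compact set $\{\eta_*\notin\cE_{R'}\}$. For all sufficiently small $\tau$ and large $n$, one has $\supp\vartheta\subset\varphi_n(J_\tau)$, since $\Phi_n$ converges uniformly on $\supp\vartheta$.

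\item[iii)] \textit{Proof of (b)}:\\
Let $k\leq K$. The functions $u=\sum_{j=0}^k\beta_jU_j\circ\eta_*$ with $\beta\in\C^{k+1}$ and $u(\infty)=0$ form a space of dimension at least $k$. The Cauchy--Pompeiu formula for $(1-\vartheta)u$ and the substitution $z=\varphi_n(\tz)$ give
\[
u(x)=-\frac1\pi\int\frac{u(z)\,\partial_{\ol z}\vartheta(z)}{x-z}\,dA(z)=\int_{J_\tau}\frac{\ol{y(\tz)}}{x-\varphi_n(\tz)}\,dA(\tz) \qquad (x\in E) \ ,
\]
where $\ol y$ depends linearly on $\beta$ and $\|y\|_{L^2(J_\tau)}\leq C(R')^k|\beta|$. By (\ref{Eq_Kernel}) and Lemma~\ref{Lemma_Gram},
\[
\langle\cK_ny,y\rangle=c_n\int x^2|u(x)|^2\,dH_n(x)\geq|\beta|^2/C \ .
\]
The $k$-th eigenvalue of $\cK_n$ is therefore at least $(R')^{-2k}/C$. By (i), $\hat k_{n,\tau}\geq\frac{(1-\tau)\log n}{2\log R'}-C$ with probability tending to one. Choosing first $R'$ close to $R$ and then $\tau$ small proves (b). \qed
\end{itemize}

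\appendix
\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{Lemma_Coordinate}}
By (\ref{Eq_Density}) and Fatou's lemma, $\psi$ is infinite on $E$ and tends to infinity as $z$ approaches $E$. Off $E$ it is real-analytic, and it vanishes at infinity. Its derivative with respect to $\Im z$ is negative in the upper half-plane, and its derivative with respect to $\Re z$ does not vanish on $\R\setminus E$. Hence $\Omega\cap\R$ is an interval, the vertical sections of $\Omega$ are symmetric intervals, and $\partial\Omega$ is a regular level curve.

Let $\omega$ map $\Omega\setminus E$ conformally onto $\{1<|z|<R\}$, such that $E$ corresponds to the unit circle and $\omega(b)=1$. Uniqueness gives $\omega(\ol z)=\ol{\omega(z)}$. The boundary values on the two sides of $E$ are thus conjugate and of modulus one. Consequently $\eta:=\frac12(\omega+\omega^{-1})$ is continuous across $E$, hence holomorphic, and it maps $\Omega$ bijectively onto $\cE_R$. It extends across $\partial\Omega$ by Schwarz reflection. \qed

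\subsection{Proof of Lemma~\ref{Lemma_Close}}
\begin{itemize}
\item[a)] The function $g(x):=x^2/((x-z)(x-z'))$ is holomorphic on $E_\rho$ and bounded by $CK^2$ on $E_\rho\cup\{\lambda_1,\dots,\lambda_d\}$. Let $g_N$ be its Chebyshev series truncated at degree $N:=\lfloor\frac\eps2\log n\rfloor$. Let $x$ be a point of $E$ or one of the $\lambda_i$, and define $r\geq1$ by $x\in\partial E_r$, with $r=1$ on $E$. If $r\leq\sqrt\rho$, then $|g-g_N|(x)\leq CK^2\rho^{-N/2}$. Otherwise $|g-g_N|(x)\leq CK^2r^N\leq CK^2\rho^{-N/2}r^{2N}$, and $r^N\leq2|\tT_N(x)|$. In both cases
\[
|g(x)-g_N(x)|\leq CK^2\rho^{-N/2}\big(1+\tT_N(x)^2\big) \ .
\]
Since $2\tT_N^2=1+\tT_{2N}$, closeness gives $\frac1d\sum_i\tT_N(\lambda_i)^2\leq2$. It also gives $|\frac1d\sum_ig_N(\lambda_i)-H(g_N)|\leq CK^2n^{-\eps}$. The claim follows with (A2).

\item[b)] The divided differences of $x\mapsto\frac1{z-x}$ are $\prod_l\frac1{z-x_l}$. Cauchy's formula therefore gives
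\[
Q_m(f_1,f_2)=\frac2m\frac1{(2\pi\bm i)^2}\oint_\Gamma\oint_\Gamma f_1(z)f_2(z')\,\Psi(z,z')^m\,dz\,dz' \ .
\]
The same formula holds for $Q_m^\lambda$ if $\Psi^m$ is replaced by $\frac1{n^{(m)}}\sum y_{i_1}\cdots y_{i_m}$, where the sum runs over distinct indices and $y_i:=\lambda_i^2/((\lambda_i-z)(\lambda_i-z'))$. One has $|y_i|\leq CK^2$, and (a) with the Cauchy--Schwarz inequality gives $\sum_i|y_i|\leq n(1+\frac2K)$. For $m\leq K$, adding the tuples with a repeated index thus changes the sum by at most $CK^4n^{m-1}$. Finally, $n^{(m)}=n^m(1+\cO(K^2/n))$, and (a) gives $|(\frac1n\sum_iy_i)^m-\Psi^m|\leq Cmn^{-\eps'}$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Faber}}
\begin{itemize}
\item[i)] \textit{The form $V$ in the Faber basis}:\\
Differentiating (\ref{Eq_FaberDef}) gives $\frac1{\chi(\zeta)-x}=\sum_jF_j'(x)\zeta^j/j$. Near the origin one thus has
\[
\sum_{j,l\geq1}V(F_j,F_l)\frac{\zeta_1^j\zeta_2^l}{jl}=-2\log D(\zeta_1,\zeta_2) \ , \quad\text{where } D(\zeta_1,\zeta_2):=1-\Psi(\chi(\zeta_1),\chi(\zeta_2)) \ .
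\]
The function $D$ is holomorphic on a bidisc of radius larger than one. By the equality case of the Cauchy--Schwarz inequality, its zeros in the closed unit bidisc are exactly the points $(\zeta,\ol\zeta)$ with $|\zeta|=1$. By analytic continuation $D(\zeta,1/\zeta)=0$ near the unit circle, so $D=(1-\zeta_1\zeta_2)D_1$ with a holomorphic $D_1$. The function $(1-|\zeta|^2)D_1(\zeta,\ol\zeta)=1-\psi(\chi(\zeta))$ has non-zero gradient on the unit circle. Hence $D_1$ has no zeros in the closed unit bidisc, and $\log D_1$ is holomorphic on a larger bidisc. With $e_j:=F_j/\sqrt{2j}$, and after increasing $q<1$ if necessary, it follows that
\begin{align}\label{Eq_A}
A_{jl}:=V(e_j,e_l)=\delta_{jl}+\cO(q^{j+l}) \ .
\end{align}

\item[ii)] \textit{Invertibility of $A$ on $\ell^2$}:\\
Since $A-\Id$ is compact, it suffices to prove injectivity. If $A\beta=0$, then $\beta_j=\cO(q^j)$ by (\ref{Eq_A}). The partial sums $g_N$ of $g:=\sum_j\beta_je_j$ thus converge uniformly on $\cl(\Omega)$, and $V(g_N,g_N)\to0$. The term $m=1$ shows $g'=0$ on $E$, so $g$ is constant. The numbers $\beta_j/\sqrt{2j}$ are the negative Fourier coefficients of $g\circ\chi$ on the unit circle. Hence $\beta=0$.

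\item[iii)] \textit{Proof of (a)}:\\
On the unit circle write $g\circ\chi=\sum_{j\geq1}\alpha_j\zeta^{-j}+\sum_{j\geq0}\alpha_j'\zeta^j$. Green's formula gives $\frac1\pi\int_\Omega|g'|^2dA=\sum_jj(\alpha_j^2-|\alpha_j'|^2)\leq\|g\|_*^2$. By Parseval's identity and the Cauchy--Schwarz inequality, $\|g\|_*^2$ is at most the product of the $L^2$ norms of $g\circ\chi$ and its derivative on the circle. The bound on $V$ follows from (\ref{Eq_A}).

\item[iv)] \textit{Proof of (b)}:\\
By (\ref{Eq_FaberDef}), the function $\sum_j\xi(F_j)\zeta^j/j$ is a primitive of $\cs_\xi$, composed with $\chi$. Conformal invariance of the Dirichlet integral gives $2\Delta(\xi)^2=\pi\sum_j\xi(F_j)^2/j$, and the formula follows by duality. The bound on $\xi(\tT_j)$ then follows from (a).

\item[v)] \textit{Proof of (c)}:\\
Let $x_j:=\xi(e_j)$ and $\beta:=A^{-1}x$, so that $|\beta|\leq C\Delta(\xi)$. Put $p:=\sum_{j\leq K}\beta_je_j$. The bounds on $V(p,p)$ and $p'$ follow from (\ref{Eq_A}) and (\ref{Eq_FaberFacts}). Since $|x_j|\leq Cdq^j$ and $\beta=x-(A-\Id)\beta$, one also has $|\beta_j|\leq Cdq^j$. Therefore
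\[
|V(p,e_j)-\xi(e_j)|=\Big|\sum_{l>K}A_{jl}\beta_l\Big|\leq Cd\,q^{\max(j,K)}\leq Cd\,q^{K/2}q^{j/2} \ .
\]
Fix $r\in(1,q^{-1/2})$ close to one. For large $n$, the curve $\chi(\{|\zeta|=r\})$ lies in $\Omega_1$ and surrounds $E$. Summing the last bound against the Faber expansion of $g$ gives $|V(p,g)-\xi(g)|\leq Cd\,q^{K/2}\|g\|_{\Omega_1}\leq n^{-1}\|g\|_{\Omega_1}$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Variance}}
One may assume $\Sigma=\diag(\lambda)$. Let $x_j$ be the columns of $\bm X$, and put $W_j:=x_jx_j^\top-\Id$.
\begin{itemize}
\item[i)] \textit{Orthogonal decomposition}:\\
Insert $Y_jY_j^\top=\Sigma+\Sigma^{1/2}W_j\Sigma^{1/2}$ into $\Theta(g)$, expand, and average over cyclic shifts. The identity $\sum_{l=1}^mg[z_l,z_1,\dots,z_m]=g'[z_1,\dots,z_m]$ gives
\[
\Theta(g)-\tr g(\Sigma)=\sum_{m=1}^{K}\frac1{m\,(n)_m}\sum_{j_1,\dots,j_m\text{ distinct}}\ \sum_{i\in\{1,\dots,d\}^m}\omega(i)\prod_{l=1}^m(W_{j_l})_{i_li_{l+1}} \ ,
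\]
where $i_{m+1}:=i_1$ and $\omega(i):=\lambda_{i_1}\cdots\lambda_{i_m}\,g'[\lambda_{i_1},\dots,\lambda_{i_m}]$. Summands with different sets $\{j_1,\dots,j_m\}$ are orthogonal.

\item[ii)] \textit{The second moment of the $m$-th term}:\\
View the product as a cycle with $m$ vertices and $2m$ half-edges, and let $\mathfrak p_0$ match the two half-edges at each vertex. As $\E[W_{i_1i_2}W_{i_3i_4}]=\delta_{i_1i_3}\delta_{i_2i_4}+\delta_{i_1i_4}\delta_{i_2i_3}$, the second moment is a sum over the $2^mm!$ ways of gluing the edges of a second cycle onto those of the first. Each gluing transports the vertices of the second cycle to a perfect matching $\mathfrak p$ of the half-edges of the first. Every matching that arises does so $2m$ times. The indices of the second cycle are then a rearrangement of $i$, and $\omega$ is symmetric. The second moment therefore equals
\begin{align}\label{Eq_SecondMoment}
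\frac2{m\,(n)_m}\sum_{\mathfrak p}\ \sum_{i\text{ constant on the loops of }\mathfrak p\cup\mathfrak p_0}\omega(i)^2 \ ,
\end{align}
where $\mathfrak p$ runs over the matchings that arise. The terms with $\mathfrak p=\mathfrak p_0$ and distinct indices sum to $Q_m^\lambda(g',g')\,n^{(m)}/(n)_m$, and $n^{(m)}/(n)_m=1+\cO(K^2/n)$.

\item[iii)] \textit{The remaining terms}:\\
Let $\Gamma$ be a contour of bounded length around the spectrum, on which $w_i(z)=\lambda_i^2/|z-\lambda_i|^2$ satisfies $w_i\leq CK^2$ and $\sum_iw_i\leq n(1+\frac2K)$. Cauchy's formula gives $\omega(i)^2\leq C\|g'\|_\Gamma^2\oint_\Gamma\prod_lw_{i_l}|dz|$. By (\ref{Eq_Loops}), the sum of $\prod_lw_{i_l}$ over all terms of (\ref{Eq_SecondMoment}) with $\mathfrak p\neq\mathfrak p_0$ is at most
\[
\prod_{l=0}^{m-1}\big(n(1+\tfrac2K)+2lCK^2\big)-\big(n(1+\tfrac2K)\big)^m\leq CK^4n^{m-1} \ .
\]
The terms with $\mathfrak p=\mathfrak p_0$ and a repeated index obey the same bound, and $Q_m^\lambda(g',g')\leq C\|g'\|_\Gamma^2$. Hence
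\[
\Var_\Sigma\Theta(g)\leq Q^\lambda(g',g')+K^Cn^{-1}\|g'\|_\Gamma^2\leq CK\|g'\|_\Gamma^2 \ .
\]

\item[iv)] \textit{Choice of $\Gamma$}:\\
A large fixed circle proves (a). For (b), let $\Gamma$ bound the union of $\Omega$ and the $\frac1K$-neighborhood of $[\min_i\lambda_i,\max_i\lambda_i]$. By Lemma~\ref{Lemma_Close}, this contour meets the conditions of (iii), and $Q^\lambda(g',g')\leq V(g,g)+n^{-\eps'}\|g'\|_\Gamma^2$. The function $\log r$ is Lipschitz, and it is monotone on each component of $\R\setminus\Omega$. Thus $r\leq e^{C/K}r_\Sigma$ on $\Gamma$. The maximum principle outside $\Omega$ gives $|g'(z)|\leq r(z)^{\deg g}\|g'\|_\Omega$, which completes the proof. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{Lemma_Correction}}
The Jacobian of $M_N$ has entries $-\sin(j\theta_i)$ and is $N^{3/2}$-Lipschitz in spectral norm. Let $J$ be its value at $\theta$ and $J^+:=J^\top(JJ^\top)^{-1}$, so that $\|J^+\|\leq\sigma^{-1}$. The map
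\[
\Xi(x):=x+J^+\big(M_N(\theta+x)-M_N(\theta)-Jx\big)
\]
satisfies $J\,\Xi(x)=M_N(\theta+x)-M_N(\theta)$ and $\|\Xi'(x)-\Id\|\leq N^{3/2}|x|/\sigma$. On the ball of radius $r_0:=\sigma/(2N^{3/2})$ it is therefore a diffeomorphism with $\frac12|x|\leq|\Xi(x)|\leq\frac32|x|$, and its image contains the open ball of radius $r_0/2$.

For (a), take $x:=\Xi^{-1}(J^+y)$. This vector lies in the range of $J^\top$, so $x_i$ depends only on $\theta_i$. For (b), take $x_t:=\Xi^{-1}(t\,\Xi(x))$. Then $|x_t|\leq3|x|$ and $\dot x_t=\Xi'(x_t)^{-1}\Xi(x)$, which gives the stated bound. \qed

\subsection{Proof of Lemma~\ref{Lemma_Gram}}
\begin{itemize}
\item[a)] The $U_j$ are orthogonal for the weight $\sqrt{1-x^2}\leq1$, with squared norm $\frac\pi2$. The integral with respect to $H$ is thus at least $\frac{\pi h_0}{2C_0}|\beta|^2$. The integrand is $K^C|\beta|^2$-Lipschitz on $E$, so by (A2) passing to $H_n$ costs $o(|\beta|^2)$.

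\item[b)] For a unit vector $\beta\in\R^N$, the function $g:=(\sum_{j\leq N}\beta_j\sin(j\theta))^2$ is a polynomial of degree at most $2N$ in $x=\ell^{-1}(\cos\theta)$. It satisfies $0\leq g\leq N$ on $E$ and $\int_0^\pi g\,d\theta=\frac\pi2$. The angles within $\frac1{4N}$ of $0$ or $\pi$ contribute at most $\frac12$ to this integral, and $\sin\theta\geq\frac1{8N}$ for all others. Hence $H(g)\geq2\gamma/N$ for a constant $\gamma>0$. For $N=K$, the claim follows from (A2), since $g$ is $CN^3$-Lipschitz on $E$. For $N=L$, it follows from closeness, since the Chebyshev coefficients of $g$ are bounded by $2L$ and $2L\leq\eps\log n$. \qed
\end{itemize}

\end{document}
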